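# Annealing in variational inference has a speed limit: Sharp thresholds for separated modes with learnable weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealing helps variational inference find the modes of a target. We study what it takes to keep them in high dimension $d$, when mixture weights and components are trained together by gradient flow. For non-overlapping isotropic Gaussian modes with distinct weights, starting from an exact fit, we prove that no monotone schedule of mean annealing rate $\kappa$ keeps more than $\max\{1,(1+o(1))\sqrt8/(\kappa\sqrt d)\}$ modes. The others are lost for a time exponential in $d$, and the constant $\sqrt8$ is optimal. For non-overlapping product modes and smooth, well-specified, nondegenerate variational families, we give an explicit formula for the critical rate of slowly varying schedules. When the modes are nearly symmetric, the effective sample size at the transition tends to $1/e$, whatever the parametrization. In the same setting, gating the schedule by the exact effective sample size keeps every mode and takes time of order $\sqrt d$. Finally, the obstruction persists when the modes overlap. In the bimodal model of Fogliani, Loureiro and Gabrié, whose fixed-weight estimate allows rates of order $1/\log d$, learnable weights with unequal initial values collapse at every constant rate $d^{-1/2}\ll\kappa\ll1$.

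## 1 Introduction

Variational inference (VI) approximates a target distribution $\pi$ by minimizing the reverse Kullback–Leibler divergence $\mathrm{KL}(q\|\pi)$ over a tractable family of distributions $q$ (Blei et al., 2017). On multimodal targets, training often ends on a subset of the modes. A standard remedy for this *mode collapse* is annealing: one fits a tempered target proportional to $\pi^\beta$ while $\beta$ increases from $\beta_i<1$ to $1$ (Wu et al., 2019). The practical question is how fast this can be done.

Fogliani et al. (2026) addressed this question for a bimodal Gaussian target in dimension $d$ and a Gaussian mixture student with fixed weights. They identified the annealing rate $\kappa=\frac{\mathrm d}{\mathrm dt}\log\beta$ as the relevant parameter. Their estimate of the collapse probability predicts success at small enough rates of order $1/\log d$. They also showed that the student variances lag behind the temperature, which is harmless in their analysis. With learnable weights, they observed numerically that fast schedules make a weight vanish. They left open the comparison with schedules adapted to the effective sample size (ESS).

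We show that once the weights are learned, the lag itself causes collapse. The gradient that trains a component is proportional to its weight, so a lighter component lags more. The lag costs a divergence proportional to $d$, which lowers the weight further. This feedback can destroy modes that were already fitted exactly, and it sets in at rates of order $d^{-1/2}$. All our results concern the population gradient flow (2.1) below, with $d\to\infty$ and the other parameters fixed. Our **main contributions** are:

- For $K$ non-overlapping Gaussian modes with distinct weights, fitted exactly at $\beta_i$, we prove a speed limit for all monotone schedules (Theorem 1). Keeping the $j$-th heaviest mode, $j\ge2$, takes time at least $(1-o(1))\,j\sqrt{d/8}\,\log(1/\beta_i)$. For $j=K$ the constant is attained as $\beta_i\to0$ (Corollary 1).
- We show that the mechanism also operates in the overlapping model of Fogliani et al. (2026), at any separation and initial temperature. If the weights are learned and start unequal, every constant rate $d^{-1/2}\ll\kappa\ll1$ leads to collapse (Theorem 2).
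- For non-overlapping product modes and well-specified nondegenerate families, whose parameters may be shared between modes, we compute the critical rate of slowly varying schedules when one mode is strictly the weakest (Theorem 3). The family enters only through one number per mode. For nearly symmetric modes the critical ESS tends to $1/e$ (Proposition 2).
- For the same families, we prove that a schedule gated by the exact ESS keeps every mode and ends in time $\Theta(\sqrt d)$, for any positive threshold (Theorem 4). In the Gaussian case with distinct weights, no monotone schedule is faster by more than a constant factor.

**Related works.** Soletskyi et al. (2024) identified weight vanishing at fixed temperature, and noted that a small weight slows down its component. There a weight vanishes because both means move towards the same mode. Here it can vanish with every mean in the right place. Che et al. (2026) prove local convergence of a natural-gradient method at fixed temperature, under the same non-overlapping idealization that we use. Multiplicative weight dynamics appear in that work and in Lambert et al. (2022).

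Adaptive schedules for VI were proposed by Cobian et al. (2022) and by Wang et al. (2025). The latter gate the schedule by the ESS and support the rule with experiments using an importance-weighted loss. Our rule is a continuous-time version of theirs. Liu (2026) derives a tracking condition for annealed entropy-regularized solvers from linearized error dynamics.

Several ingredients are classical. The quadratic cost of lagging behind a moving equilibrium is familiar from finite-time thermodynamics (Sivak and Crooks, 2012). Loss of stability in a moving frame is known as rate-induced tipping (Ashwin et al., 2012). Product targets are the usual setting of optimal scaling theory for Monte Carlo methods (Roberts et al., 1997), where temperature steps of order $d^{-1/2}$ arise from acceptance probabilities (Atchadé et al., 2011). To our knowledge, the instability of the weights under annealing and its thresholds are new.

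## 2 Setup and a preliminary computation

### 2.1 Annealed VI with learnable weights

We index the annealing path $\pi_s$ by $s=\log(\beta/\beta_i)\in[0,S]$, where $S=\log(1/\beta_i)$. A *schedule of duration* $t_0$ is a nondecreasing Lipschitz function $s(t)$ with $s(0)=0$ and $s(t)=S$ for $t\ge t_0$. Its rate is $\kappa=\dot s$, and its rescaled rate is $V=\kappa\sqrt d$.

The student is a mixture $q=\sum_{k=1}^Kp_kq_{k,\theta}$ with $K\ge2$, and the loss is $F=\mathrm{KL}(q\|\pi_s)$. Training follows

$$
\dot\theta=-\frac{\gamma(s)}{d}\nabla_\theta F,\qquad \dot p_k=-m\,p_k(g_k-F),\qquad g_k=\mathbb E_{q_{k,\theta}}\log\frac q{\pi_s}. \tag{2.1}
$$

Here $\gamma(s)>0$ and $m>0$ are learning rates. The second equation is the continuous-time multiplicative weight update. The factor $1/d$ is the one used by Fogliani et al. (2026). For the product modes below, it amounts to giving each coordinate its own copy of $\theta$ and using a learning rate of order one.

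Except in Section 3.2, the modes are *separated*: mode $k$ and component $k$ live on their own copy of $\mathbb R^d$. This idealizes the stage of annealing at which the modes have been found and no longer overlap. With $\pi_s=\sum_kw_k(s)\pi_{k,s}$, we then have

$$
F=\sum_kp_kg_k,\qquad g_k=\log\frac{p_k}{w_k}+D_k,\qquad D_k=\mathrm{KL}(q_{k,\theta}\|\pi_{k,s}).
$$

In the separated setting we always start from an exact fit, $q=\pi_0$.

Throughout, $c$ and $C$ denote positive constants that do not depend on $d$.

### 2.2 A preliminary computation

In the *separated Gaussian model*, the target has modes $\mathcal N(\mu_k,I_d)$ with weights $w_1^*\ge\dots\ge w_K^*>0$. Tempering gives $\pi_{k,s}=\mathcal N(\mu_k,\beta^{-1}I_d)$ and $w_k\propto(w_k^*)^\beta$. The components are $\mathcal N(\mu_k,\sigma_k^2I_d)$. Their means have zero gradient, so $\theta=(\sigma_1,\dots,\sigma_K)$. Following Fogliani et al. (2026), we take $\gamma=1/\beta$. The lags $\ell_k=\log(\beta\sigma_k^2)$ satisfy exactly

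$$
\dot\ell_k=\kappa-2p_k\varphi(\ell_k),\qquad \varphi(\ell)=1-e^{-\ell},\qquad D_k=\frac d2\left(e^{\ell_k}-1-\ell_k\right). \tag{2.2}
$$

The following heuristic explains the results. At a small constant rate, $\ell_k$ settles near $\kappa/(2p_k)$, so that $D_k\approx d\kappa^2/(16p_k^2)$. The derivative of $g_k$ with respect to $\log p_k$ is then $1-2D_k$. The force that restores a perturbed weight therefore changes sign at $D_k=1/2$. For $p_k\approx1/K$, this happens at $\kappa=\sqrt{8/d}/K$.

## 3 Analysis for Gaussian mixtures

### 3.1 A speed limit for all schedules

One might hope to beat this rate with pauses, sudden drops in temperature or feedback. Our first result, proved in Appendix A, excludes all of these.

**Theorem 1.** *In the separated Gaussian model, let $j\ge2$ satisfy $w^*_{j-1}>w^*_j$.*

*(a) For every $d\ge2$, every schedule and every $t\ge0$,*

$$
\log\frac{\sigma_j^2(0)}{\sigma_j^2(t)}\le\sqrt{\frac8d}\left(\frac tj+C\log d\right).
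$$

*(b) Fix $\delta\in(0,1)$. For large $d$, every schedule of duration $t_0\le(1-\delta)\,jS\sqrt{d/8}$ gives*

$$
p_k(t)\le e^{-cd}\qquad\text{for all }k\ge j\text{ and all }t\in[t_0+C,\ e^{cd}].
$$

*The constants do not depend on the schedule.*

With distinct weights, a schedule of mean rate $\bar\kappa=S/t_0$ thus keeps at most $\max\{1,(1+o(1))\sqrt8/(\bar\kappa\sqrt d)\}$ modes. This bound depends neither on the target weights nor on the learning rate $m$. Further training at $\beta=1$ for any polynomial time does not bring the other modes back.

### 3.2 Overlapping modes

The effect does not rely on separation. Consider the model of Fogliani et al. (2026) on $\mathbb R^d$,

$$
\pi=w_*\mathcal N(\mu_*,I_d)+(1-w_*)\mathcal N(-\mu_*,I_d),\qquad q=\sum_{k=1}^2p_k\,\mathcal N(\mu_k,\sigma_k^2I_d),
$$

with $|\mu_*|=R$, $\pi_s\propto\pi^\beta$ and $\sigma_k^2(0)=1/\beta_i$. The weights and $\theta=(\sigma_1,\sigma_2)$ follow (2.1) with $\gamma=1/\beta$. The means may follow any continuous trajectories with $|\mu_k|\le R$, including the spherical gradient flow of that paper.

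**Theorem 2.** *Fix $R>0$, $w_*,\beta_i\in(0,1)$ and $p_1(0)\in(1/2,1)$. Anneal at a constant rate $\kappa=\kappa_d$ with $\kappa\to0$ and $\kappa\sqrt d\to\infty$. Then, for large $d$, $p_2(t)\le e^{-cd}$ for all $t\in[t_0,e^{cd}]$.*

The proof is in Appendix B. As an example, take $\kappa=d^{-1/4}$ and a high initial temperature. The fixed-weight formula of Fogliani et al. (2026) gives a collapse probability tending to zero. With learnable, initially unequal weights, collapse is certain.

## 4 General variational families

We return to separated modes and allow non-Gaussian components with shared parameters.

### 4.1 Dynamics of the lags

**Assumption 1.** The functions $w_k(s)$ and $\gamma(s)$ are smooth, positive and independent of $d$. On an open set of values of $(\theta,s)$ there are smooth vector-valued maps $E_k$, independent of $d$, such that $D_k=\frac d2|E_k|^2$. Writing $E=(E_1,\dots,E_K)$, we require the following.

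1. The Jacobian $J=\partial_\theta E$ is surjective. We set $J^+=J^\top(JJ^\top)^{-1}$, $G=\gamma JJ^\top$ and $b=(b_1,\dots,b_K)=G^{-1}\partial_sE$.
2. The curve of exact fits defined by $\mathrm d\theta^*/\mathrm ds=-J^+\partial_sE$ and $\theta^*(0)=\theta(0)$ exists in this open set for $s\in[0,S]$.
3. The numbers $a_k(s)=|b_k(\theta^*(s),s)|$ are positive.

For example, let $\nu_{k,\xi}$ be regular parametric families on $\mathbb R$ with positive definite Fisher information. Take $\pi_{k,s}=\nu_{k,\xi_k(s)}^{\otimes d}$ and $q_{k,\theta}=\nu_{k,f_k(\theta)}^{\otimes d}$, where $f=(f_1,\dots,f_K)$ is a smooth map such as a neural network. Taylor's formula gives $D_k=\frac d2(f_k-\xi_k)^\top H_k(f_k-\xi_k)$, with $H_k$ smooth and positive definite near the exact fits. We can take $E_k=H_k^{1/2}(f_k-\xi_k)$. Conditions 1 and 2 then hold if the tangent kernel $\partial_\theta f\,\partial_\theta f^\top$ is uniformly positive definite. In the separated Gaussian model, $G=2I$ at an exact fit and $a_k=1/\sqrt8$.

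Define the rescaled lag $u=\sqrt d\,E(\theta,s)$, and write $Pu=(p_1u_1,\dots,p_Ku_K)$. Then (2.1) becomes exactly

$$
\dot u=-G(Pu-Vb),\qquad \dot p_k=-mp_k(g_k-F),\qquad \dot\theta=-\frac{\gamma}{\sqrt d}J^\top Pu, \tag{4.1}
$$

with $g_k=\log(p_k/w_k)+|u_k|^2/2$. If $G$, $b$, $w$ and $V$ are frozen, the first two equations are a gradient flow of the tilted loss

$$
\Phi(p,u)=\mathrm{KL}(p\|w)+\frac12\sum_kp_k|u_k|^2-V\langle b,u\rangle. \tag{4.2}
$$

For $V>0$ this function is unbounded below, so a state that tracks all the modes can only be a local minimum.

### 4.2 The critical annealing rate

Put $\rho_k=a_k/w_k$. We call the mode with the largest $\rho_k$ the *weakest*, and label it $K$. Let $h(r)=re^{-r^2/2}$. For $r>0$, set $r_K=r$ and define $r_k\in(0,1]$ for $k<K$ by

$$
h(r_k)=\frac{\rho_k}{\rho_K}\,h(r).
$$

The critical rescaled rate is

$$
V_c=\max_{r>0}\mathcal V(r),\qquad \mathcal V(r)=\Big(\sum_{k=1}^K\frac{a_k}{r_k}\Big)^{-1}. \tag{4.3}
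$$

The critical points of $\Phi$ are the points where $u_k=Vb_k/p_k$ and all the $g_k$ are equal. It follows that each solution of $\mathcal V(r)=V$ gives a critical point

$$
p_k=Va_k/r_k,\qquad u_k=r_kb_k/a_k. \tag{4.4}
$$

For $V>0$, these are all the critical points with $|u_k|\le1$ for every $k<K$.

**Proposition 1.** *Suppose that the weakest mode is unique.*

*(a) The function $\mathcal V$ increases strictly up to a point $r^*>1$ and then decreases strictly. For $0<V\le V_c$, let $Z(V)$ be the point (4.4) with $r\le r^*$, and let $Z(0)=(w,0)$. Then $Z$ is continuous, and for $V<V_c$ it is a nondegenerate local minimum of $\Phi$.*

*(b) At $V=V_c$, the value of $\Phi$ at every other critical point is strictly larger than at $Z(V_c)$.*

The proof is in Appendix C. There can be many other critical points. Part (b) shows that none of them can catch the student when the local minimum disappears, and this makes the threshold sharp.

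**Theorem 3.** *Let Assumption 1 hold, with a unique weakest mode for every $s$. Consider the schedules $s(t)=\bar s(t/\sqrt d)$ of duration $t_0=\tau_0\sqrt d$. Here $\bar s\in C^1[0,\tau_0]$ is fixed, and $V(\tau)=\bar s'(\tau)$ satisfies $V(0)=0$. Let $V_c(\tau)$ be (4.3) evaluated at $\bar s(\tau)$.*

*(a) Suppose that $V<V_c$ on $[0,\tau_0]$. Then $(p,u)(\tau\sqrt d)$ converges uniformly on $[0,\tau_0]$, as $d\to\infty$, to the local minimum $Z$ for the parameters at time $\tau$. For large $d$ all weights stay above some $c>0$, and $F(t)\le Ce^{-c(t-t_0)}$ for $t\ge t_0$.*

*(b) Suppose that $V<V_c$ on $[0,\tau^*)$, and that $V>V_c$ on an interval $(\tau^*,\tau^*+\delta_0)$. Then for every $\tau>\tau^*$ close enough to $\tau^*$ there is $c>0$ such that $\min_kp_k(\tau\sqrt d)\le e^{-cd}$ for large $d$.*

The proof is in Appendix D. The critical rate $\kappa_c=V_c/\sqrt d$ does not depend on $m$, and it depends on the variational family only through $a_1,\dots,a_K$.

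### 4.3 Limiting cases

The normalized effective sample size is $\mathrm{ESS}=(\int\pi_s^2/q)^{-1}$. To compute it we use the usual second-order relation between divergences.

**Assumption 2.** Near the curve of exact fits, $\int\pi_{k,s}^2/q_{k,\theta}=e^{d\Gamma_k(\theta,s)}$, where $\Gamma_k$ is smooth and independent of $d$, and $\Gamma_k=(1+o(1))|E_k|^2$ uniformly as $E_k\to0$.

This holds for products of regular exponential families. In the Gaussian model, $\Gamma_k=\ell_k-\frac12\log(2e^{\ell_k}-1)$. Under Assumption 2, for bounded $u$,

$$
\mathrm{ESS}^{-1}=(1+o(1))\sum_k\frac{w_k^2}{p_k}\,e^{|u_k|^2}. \tag{4.5}
$$

Let $\mathrm{ESS}_c$ be the value of this limit at $Z(V_c)$.

**Proposition 2.** *Consider a sequence of parameters with a unique weakest mode, along which the $a_k$ and $w_1,\dots,w_{K-1}$ have positive limits.*

*(a) If $\rho_k/\rho_K\to1$ for all $k$ and $\lim w_K\le1/2$, then $V_c\sum_ka_k\to1$ and $\mathrm{ESS}_c\to1/e$.*

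*(b) If $w_K\to0$, then $V_c\sim w_K/(a_K\sqrt e)$.*

Part (a) includes nearly symmetric modes, for which the $a_k$ are nearly equal and so are the $w_k$. Part (b) says that a rare mode forces a rate proportional to its weight. Since tempering equalizes the weights, part (a) also shows that the constant in Theorem 1 is optimal.

**Corollary 1.** *In the separated Gaussian model with $w^*_{K-1}>w^*_K$, let $T_d$ be the infimum of the durations $t_0$ of schedules that achieve $F(t_0+d)\le1/d$. Then*

$$
\frac{KS}{\sqrt8}\le\liminf_{d\to\infty}\frac{T_d}{\sqrt d}\le\limsup_{d\to\infty}\frac{T_d}{\sqrt d}\le\int_0^S\frac{\mathrm ds}{V_c(s)}.
$$

*The ratio of the two outer bounds tends to $1$ as $\beta_i\to0$, and also as $w^*$ tends to the uniform distribution.*

### 4.4 Schedules adapted to the effective sample size

Computing $V_c$ requires knowledge of the target weights. An adaptive rule avoids this. Fix a threshold $\eta\in(0,1)$ and a Lipschitz function $\chi$ that vanishes on $[0,\eta]$ and is positive on $(\eta,1]$. Let

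$$
\dot s=\chi(\mathrm{ESS})\qquad\text{until }s=S. \tag{4.6}
$$

This rule involves neither $d$, nor the weights, nor the numbers $a_k$.

**Theorem 4.** *Under Assumptions 1 and 2 and for large $d$, the rule (4.6) ends at a time $t_0\in[c\sqrt d,C\sqrt d]$. All weights stay above $c$ at all times, and $F(t)\le Ce^{-c(t-t_0)}$ for $t\ge t_0$.*

The proof is in Appendix E. The choice of $\eta$ affects only the constants. By contrast, a prescribed schedule that exceeds $\kappa_c$ as in Theorem 3(b) drives a weight down to $e^{-cd}$.

## 5 Conclusion

With learnable weights, gradient flow needs an annealing time of order $\sqrt d$ to keep separated Gaussian modes of distinct weights. This is far longer than the time of order $\log d$ predicted for finding two modes with fixed weights. The critical rate is explicit for general nondegenerate families, and an ESS rule reaches the right order without knowing it.

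The scope of these results is limited in three ways. The positive results start after the modes have been found, and Theorem 4 uses the exact ESS. The weights are explicit parameters, so a single normalizing flow with implicit mode weights is not covered. Finally, the optimizer matters, and we have not analyzed Adam or minibatch noise. This last dependence suggests a remedy. If each component's gradient is divided by its weight, as in Lambert et al. (2022) and Che et al. (2026), all the lags in (2.2) coincide and the feedback disappears from that model.

## Appendix A. The speed limit

We show that any progress beyond the critical speed must increase the log-odds between two consecutive modes, or the difference between their lags.

### A.1 An elementary inequality

**Lemma 1.** *Let $X\ge X_0>0$, $\vartheta=\tanh(X/2)$ and $\psi(y)=\min\{\sqrt{1+y^{-2}},\,\coth(X_0/2)\}$. For $v_1\ge0$ and $0\le v_2\le y$,*

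$$
2v_1+(1-\vartheta)v_2\le1+\frac{y(v_1+v_2/2)}X+\psi(y)\big(2\vartheta v_1-(1-\vartheta)v_2\big).
$$

*Proof.* Both sides are affine in $(v_1,v_2)$, and the inequality holds at $(0,0)$. It is enough to compare the coefficients of $v_1$ and to check the point $(0,y)$:

$$
\frac yX+2\vartheta\psi\ge2,\qquad (1-\vartheta)(1+\psi)y\le1+\frac{y^2}{2X}.
$$

The first inequality is clear if $\psi=\coth(X_0/2)$. Otherwise we use $\vartheta\ge(X/2)/\sqrt{1+X^2/4}$, which follows from $\sinh x\ge x$. For $y\le X/2$ this gives $\vartheta\psi\ge1$. For $y\ge X/2$ it gives $2\vartheta\psi\ge X/y$, and $y/X+X/y\ge2$.

For the second inequality, use $1-\vartheta=2/(1+e^X)$ and $y\psi\le1+y^2/2$. It suffices to show that

$$
(e^X-1)-2y+\Big(\frac{1+e^X}{2X}-1\Big)y^2\ge0.
$$

The constant coefficient is positive, and its product with the leading coefficient is $1+e^X(\sinh X/X-1)\ge1$. Hence the discriminant is nonpositive. ∎

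### A.2 Proof of Theorem 1

**Ordering.** By (2.2), $0\le\ell_k\le S$. For $k<l$, put $X=\log(p_k/p_l)$, $z=\ell_l-\ell_k$ and $\omega=\beta\log(w_k^*/w_l^*)$. Then

$$
\dot X=m(\omega-X+D_l-D_k),\qquad \dot z=2(p_k-p_l)\varphi(\ell_k)-2p_l\big(\varphi(\ell_l)-\varphi(\ell_k)\big).
$$

The difference $D_l-D_k$ is a nonnegative multiple of $z$, and $p_k-p_l$ is a positive multiple of $X$. So $(X,z)$ solves a linear system with time-dependent coefficients, whose off-diagonal entries, source and initial data are all nonnegative. Therefore $X,z\ge0$ at all times. In particular $p_1\ge\dots\ge p_K$. Since $\omega$ is nondecreasing and $0\le D_l-D_k\le Cd$, we also get

$$
X(0)=\omega(0)\le X(t)\le Cd. \tag{A.1}
$$

**Part (a).** Take $(k,l)=(j-1,j)$, so that $X_0=X(0)>0$. Put $n=\sqrt{d/2}$ and

$$
y=nz,\qquad v_1=n\varphi(\ell_{j-1}),\qquad v_2=n\big(\varphi(\ell_j)-\varphi(\ell_{j-1})\big)\in[0,y].
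$$

By the ordering, $\bar p=(p_{j-1}+p_j)/2\le1/j$. We have $p_{j-1}=\bar p(1+\vartheta)$ and $p_j=\bar p(1-\vartheta)$. Let

$$
L_k=n(s-\ell_k)=n\log\frac{\sigma_k^2(0)}{\sigma_k^2(t)}
$$

be the progress of component $k$. From (2.2),

$$
\dot L_{j-1}+\dot L_j=2\bar p\,\big(2v_1+(1-\vartheta)v_2\big),\qquad \dot y=2\bar p\,\big(2\vartheta v_1-(1-\vartheta)v_2\big).
$$

The schedule does not appear in these identities. Since $e^\ell-1\ge\varphi(\ell)$ and $\varphi$ is concave,

$$
D_j-D_{j-1}\ge n^2\int_{\ell_{j-1}}^{\ell_j}\varphi\ge y(v_1+v_2/2).
$$

The equation for $X$ then gives $y(v_1+v_2/2)/X\le1+\dot X/(mX)$. We multiply Lemma 1 by $2\bar p$ and use $\bar p\le1/j$ to obtain

$$
\dot L_{j-1}+\dot L_j\le\frac2j\Big(1+\frac{y(v_1+v_2/2)}X\Big)+\psi(y)\dot y\le\frac2j\Big(2+\frac{\dot X}{mX}\Big)+\psi(y)\dot y.
$$

Now integrate in time. We have $L_{j-1}=L_j+y$, and $\int_0^y\psi\le y+C$ because $\psi-1$ is integrable on $(0,\infty)$. Using (A.1), we get $2L_j\le4t/j+C\log d$. Dividing by $2n$ proves (a).

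**Part (b).** By (a), for any fixed $T$ and large $d$, we have $\ell_j\ge3\delta S/4$ on $[t_0,t_0+T]$. Since $p_1\ge1/K$, there is a constant $T_1$ such that $\ell_1\le\delta S/4$ for all $t\ge t_0+T_1$. Take $T=T_1+1/m$.

From time $t_0+T_1$ on, as long as $\ell_j\ge\delta S/2$, we have $D_j-D_1\ge4cd$ for some $c>0$. Then $X=\log(p_1/p_j)$ satisfies $\dot X\ge m(4cd-X)$, so $X\ge2cd$ from time $t_0+T$ on. It follows that $\dot\ell_j\ge-2e^{-2cd}$, and $\ell_j$ cannot reach $\delta S/2$ before time $e^{cd}$. The ordering extends the bound on $p_j$ to all $k\ge j$. ∎

## Appendix B. Overlapping modes

We prove Theorem 2. Write $q_k=\mathcal N(\mu_k,\sigma_k^2I_d)$, $\ell_k=\log(\beta\sigma_k^2)$ and $X=\log(p_1/p_2)$. Define $D_k$ by the formula in (2.2).

### B.1 Reduced equations

We claim that, while $\ell_1,\ell_2\in[-1,S+1]$ and $X\ge0$,

$$
\dot X\ge m(D_2-D_1-X-C),\qquad \dot\ell_k=\dot s-2p_k\varphi(\ell_k)+O\big(\sqrt{p_k/d}\big). \tag{B.1}
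$$

Write $\log\pi(x)=-|x|^2/2+H(\mu_*\cdot x)+\text{const}$, where $H(0)=0$ and $|H'|\le1$. Both $\mathbb E_{q_k}H$ and its derivative in $\sigma_k$ are $O(1)$. Up to a term independent of $k$, we therefore have

$$
g_k=D_k-\mathrm{KL}(q_k\|q)+O(1).
$$

Since $0\le\mathrm{KL}(q_k\|q)\le\log(1/p_k)$ and $\dot X=m(g_2-g_1)$, the first claim follows.

For the second claim we follow the proof of Proposition 3 of Fogliani et al. (2026), keeping track of the weights. Let $\xi\sim\mathcal N(0,I_d)$, and let $\varrho=p_2q_2/q\in[0,1]$ be evaluated at $\mu_1+\sigma_1\xi$. Then

$$
\begin{aligned}
\partial_{\sigma_1}\!\int q\log q&=p_1\mathbb E\big[\xi\cdot\nabla\log q(\mu_1+\sigma_1\xi)\big]\\
&=-\frac{p_1d}{\sigma_1}+p_1\Big(\frac1{\sigma_1}-\frac{\sigma_1}{\sigma_2^2}\Big)\mathbb E\big[\varrho|\xi|^2\big]-\frac{p_1}{\sigma_2^2}\mathbb E\big[\varrho\,\xi\cdot(\mu_1-\mu_2)\big].
\end{aligned}
$$

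The last term is $O(p_1)$. Moreover,

$$
p_1\mathbb E\varrho\le\int\sqrt{q_1q_2}\le\Big(\frac{2\sigma_1\sigma_2}{\sigma_1^2+\sigma_2^2}\Big)^{d/2}\le e^{-2cd(\sigma_1-\sigma_2)^2}.
$$

By Cauchy–Schwarz, the middle term is at most $C\sqrt{p_1}\,d\,|\sigma_1-\sigma_2|\,e^{-cd(\sigma_1-\sigma_2)^2}=O(\sqrt{p_1d})$ in absolute value. The cross-entropy contributes $p_1(\beta d\sigma_1+O(1))$ to $\partial_{\sigma_1}F$. This proves (B.1) for $k=1$, and the case $k=2$ is symmetric.

During annealing, $\kappa\gg d^{-1/2}$ and (B.1) give $0\le\ell_k\le S+o(1)$. Let $z=\ell_2-\ell_1$, and recall that $V=\kappa\sqrt d\to\infty$.

### B.2 Growth of the imbalance

**Initial stage.** Choose a constant $t_1\le1/10$ so small that the inequality $\dot X\ge-m(X+C+1)$ forces $X>X(0)/2$ on $[0,t_1]$. On this interval, (B.1) gives $\kappa t/2\le\ell_k\le2\kappa t$. While $X\ge X(0)/2$,

$$
\dot z\ge c\kappa t-A(t)z-Cd^{-1/2}
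$$

for some $A(t)\in[0,2]$. Hence $z\ge c\kappa t^2-Ctd^{-1/2}$. By the mean value theorem, $D_2-D_1$ equals $dz/2$ times a number in $[\kappa t/2,4\kappa t]$. For large $d$ we get

$$
D_2-D_1\ge cV^2t^3-CVt^2\ge\tfrac c2V^2t^3-1.
$$

Thus $X>X(0)/2$ on all of $[0,t_1]$, and $X(t_1)\ge cV^2$. For some constant $c_1\le1/4$, the following inequalities therefore hold at time $t_1$:

$$
X\ge5,\qquad c_1\kappa\le\ell_1\le\kappa,\qquad z\ge c_1\kappa,\qquad \ell_2e^{-X}\le\kappa/10. \tag{B.2}
$$

**Invariance.** Under (B.2) we have $p_2<0.01$ and $D_2-D_1\ge\frac d4(\ell_2^2-\ell_1^2)$. We check each face of this region for large $d$.

- At $X=5$, we have $D_2-D_1\ge c_1^2V^2/2$, so $\dot X>0$.
- At $\ell_1=c_1\kappa$, we have $\dot\ell_1\ge\kappa/2-Cd^{-1/2}>0$.
- At $\ell_1=\kappa$, we have $\dot\ell_1\le\kappa-1.98\,\varphi(\kappa)+Cd^{-1/2}<0$.
- At $z=c_1\kappa$, we have $\ell_2\le2\ell_1$ and so $\varphi(\ell_2)\le2\varphi(\ell_1)$. Hence $\dot z\ge1.9\,\varphi(\ell_1)-Cd^{-1/2}>0$.
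- At $\ell_2=\kappa e^X/10$, we have $\ell_2\ge2\ell_1$ and so $D_2-D_1\ge V^2e^{2X}/600$. Hence $\dot X\ge1>\dot\ell_2/\ell_2$.

So (B.2) holds until $t_0$. Its last inequality gives $\dot\ell_2\ge\kappa/2$. Consequently $\ell_2\ge S/4$ on $[t_0/2,t_0]$, and $\ell_2(t_0)\ge S/2$.

**Trapping.** After $t_0$, the bound $|\ell_1|\le\kappa$ persists as long as $X\ge5$. While $\ell_2\in[S/4,S+1]$, we thus have $\dot X\ge m(8cd-X)$ from time $t_0/2$ on, for some $c>0$. Since $t_0\to\infty$, this gives $X\ge4cd$ from time $t_0$ on. By (B.1), $|\dot\ell_2|\le Ce^{-2cd}$ after $t_0$, so $\ell_2$ stays in $[S/4,S+1]$ until time $e^{cd}$. ∎

## Appendix C. Critical points of the tilted loss

### C.1 Parametrization

Let $f(y)=\log y+(y^{-2}-1)/2$, which has minimum $f(1)=0$. For $\lambda\ge0$, let $y_-(\lambda)\le1\le y_+(\lambda)$ be the solutions of $f(y)=\lambda$. Put $c_k=\log(\rho_K/\rho_k)$, so that $c_K=0$ and $c_k>0$ for $k<K$.

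At a critical point with $V>0$, set $y_k=1/|u_k|=p_k/(Va_k)$. Then $g_k=f(y_k)+\frac12+\log(V\rho_k)$. The critical points therefore correspond to the solutions of

$$
f(y_k)=\lambda+c_k\ \text{ for all }k,\qquad \sum_ka_ky_k=1/V,\qquad\lambda\ge0. \tag{C.1}
$$

**Lemma 2.** *For $\lambda>0$ the following hold.*

*(i) The function $\Theta=1-1/(y_+y_-)$ is positive and strictly increasing.*

*(ii) For each $c>0$, the ratio $y_+'(\lambda+c)/y_+'(\lambda)$ is strictly increasing.*

*(iii) The ratio $\zeta=|y_-'|/y_+'$ is strictly decreasing.*

*Proof.* Let $z=\log(y_+/y_-)$, which increases with $\lambda$. The identity $f(y_+)=f(y_-)$ reads $1/(y_+y_-)=z/\sinh z$. This proves (i).

On either branch, differentiation gives

$$
y'=\frac y{1-y^{-2}},\qquad (\log|y'|)'=-N(y^{-2}),\qquad N(x)=\frac3{x-1}+\frac2{(x-1)^2}.
$$

On $(0,1)$ we have $N'(x)=(1+3x)/(1-x)^3>0$. Since $y_+^{-2}$ decreases with $\lambda$, this proves (ii).

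For (iii), put $A=1/(y_-^{-2}-1)$ and $B=1/(1-y_+^{-2})$. The inequality $y_+y_->1$ is equivalent to $B-A<1$. Hence

$$
N(y_-^{-2})-N(y_+^{-2})=(A+B)\big(3-2(B-A)\big)>0,
$$

so $(\log\zeta)'<0$. ∎

### C.2 Proof of Proposition 1

**Part (a).** On $(0,1]$ all the $r_k$ increase with $r$, and so does $\mathcal V$. For $r=1/y_-(\lambda)\ge1$ we have $1/\mathcal V(r)=T(\lambda)$, where

$$
T(\lambda)=a_Ky_-(\lambda)+\sum_{k<K}a_ky_+(\lambda+c_k).
$$

Let $W=y_+-y_-$ and $M=\sum_{k<K}a_ky_+'(\lambda+c_k)/y_+'(\lambda)$. By Lemma 2, the ratio

$$
\frac{T'}{W'}=\frac{M+a_K}{1+\zeta}-a_K \tag{C.2}
$$

is strictly increasing. As $\lambda\to0$ it tends to $-a_K/2$, because $M\to0$ and $\zeta\to1$. Also $T\to\infty$ as $\lambda\to\infty$. So $T'$ changes sign exactly once, at some $\lambda^*>0$. This gives the shape of $\mathcal V$. It also gives the continuity of $Z$, jointly in $V$ and the other parameters. For continuity at $V=0$, note that $p_k\propto w_ke^{-r_k^2/2}$ and that all $r_k\to0$.

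The Hessian of $\Phi$ in $u$ is positive definite. Minimizing over $u$ leaves

$$
\Psi(p)=\mathrm{KL}(p\|w)-\sum_k\frac{V^2a_k^2}{2p_k}.
$$

At the point (4.4), the Hessian of $\Psi$ is $\mathrm{diag}\big((1-r_k^2)/p_k\big)$, restricted to vectors of sum zero. The first $K-1$ entries are positive, so the Hessian is positive definite if $r\le1$, including the case $V=0$. If $r>1$, Cauchy–Schwarz shows that it is positive definite exactly when $\sum_kp_k/(1-r_k^2)<0$. This sum equals $VT'(\lambda)$, which is negative for $\lambda<\lambda^*$.

**Part (b).** Let $T^*=T(\lambda^*)=1/V_c$ and $Y_\pm=y_\pm+1/y_\pm$. Then

$$
Y_\pm'=y_\pm,\qquad Y_+-Y_-=W\Theta=\int_0^\lambda W.
$$

At a critical point, $\Phi=\sum_kp_k(g_k-|u_k|^2)$. By (C.1), $\Phi/V_c$ equals

$$
\mathcal E=\lambda T^*-\sum_ka_k(y_k+1/y_k)
$$

up to a constant that is the same for all critical points. Define

$$
\Lambda(\lambda)=\lambda T^*-a_KY_-(\lambda)-\sum_{k<K}a_kY_+(\lambda+c_k),\qquad \Lambda'=T^*-T\le0.
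$$

At $Z(V_c)$ we have $\mathcal E=\Lambda(\lambda^*)$.

Take any other critical point, with multiplier $\lambda$, and let $I=\{k:y_k<1\}$. The set $I$ contains some $k<K$, since otherwise the point has the form (4.4) and equals $Z(V_c)$. The constraint in (C.1) and the value of $\mathcal E$ can be written as

$$
\begin{aligned}
T(\lambda)-T^*&=\sum_{k\in I}a_kW(\lambda+c_k)-a_KW(\lambda),\\
\mathcal E-\Lambda(\lambda)&=\sum_{k\in I}a_k(W\Theta)(\lambda+c_k)-a_K(W\Theta)(\lambda).
\end{aligned}
$$

Since $\Theta$ is strictly increasing,

$$
\mathcal E>\Lambda(\lambda)+\Theta(\lambda)\big(T(\lambda)-T^*\big). \tag{C.3}
$$

If $\lambda\le\lambda^*$, the right side is at least $\Lambda(\lambda^*)$. On $(\lambda^*,\infty)$ the ratio (C.2) is positive and increasing, so $T-T^*\le(T'/W')W$. Hence $(T-T^*)/W$ is increasing there, and for $\lambda>\lambda^*$,

$$
\Lambda(\lambda^*)-\Lambda(\lambda)=\int_{\lambda^*}^\lambda(T-T^*)\le\frac{T(\lambda)-T^*}{W(\lambda)}\int_0^\lambda W=\Theta(\lambda)\big(T(\lambda)-T^*\big).
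$$

In both cases (C.3) gives $\mathcal E>\Lambda(\lambda^*)$. ∎

### C.3 Proof of Proposition 2

The function $\mathcal V$ is jointly continuous in $r$ and the parameters, including when $\rho_k=\rho_K$. It tends to $0$ as $r\to0$ or $r\to\infty$, locally uniformly in the parameters. For (a), it is thus enough to show that $r=1$ is the unique maximizer when all the $\rho_k$ are equal.

For $r\le1$ we then have $\mathcal V=r/\sum_ka_k$. For $r>1$,

$$
1/\mathcal V=a_Ky_-+y_+\sum_{k<K}a_k>\sum_ka_k.
$$

Here we used $y_+>1$, $y_++y_-\ge2\sqrt{y_+y_-}>2$, and $a_K\le\sum_{k<K}a_k$, which is equivalent to $w_K\le1/2$. At $r=1$ all the $r_k$ equal $1$ and $p=w$, so (4.5) gives $1/e$.

For (b), we have $r_k=(1+o(1))(\rho_k/\rho_K)h(r)$ for $k<K$, uniformly in $r$. Also $a_K/r\le w_K\rho_K/h(r)$. Hence $\mathcal V(r)=(1+o(1))h(r)/\rho_K$ uniformly, and $\max h=e^{-1/2}$. ∎

## Appendix D. Tracking and collapse

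### D.1 Two preliminary lemmas

Let $\mathcal T$ be a compact tube $\{(\theta,s):s\in[0,S],\ |\theta-\theta^*(s)|\le c\}$ on which Assumption 1 holds. On $\mathcal T$, the matrix $G$ is uniformly positive definite. From (4.1),

$$
\dot F=-\langle Pu,GPu\rangle-m\operatorname{Var}_p(g)+V\langle Pu,Gb\rangle-\kappa\sum_kp_k\partial_s\log w_k. \tag{D.1}
$$

**Lemma 3.** *If $(\theta,s)\in\mathcal T$ and $|u|\le C$ on $[0,t]$, with $t\le C\sqrt d$, then $|\theta-\theta^*(s)|=O(d^{-1/2})$ on $[0,t]$.*

*Proof.* Since $\dot\theta$ lies in the range of $J^\top$,

$$
\dot\theta=J^+J\dot\theta=d^{-1/2}J^+\dot u-J^+\partial_sE\,\dot s.
$$

We have $|\dot\theta|=O(d^{-1/2})$ and $s$ is monotone, so $J^+$ has bounded total variation on $[0,t]$. Integration by parts shows that the first term has integral $O(d^{-1/2})$. Comparison with the equation for $\theta^*$, using Grönwall's inequality for the measure $\mathrm ds$, finishes the proof. ∎

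In particular, for large $d$ the trajectory cannot leave $\mathcal T$ within time $O(\sqrt d)$ while $u$ is bounded.

**Lemma 4.** *Let $Q=\langle u,G^{-1}u\rangle$. For large $d$, as long as $(\theta,s)\in\mathcal T$ and $Q\le C$ have held since time $0$:*

*(i) $\min_kp_k\ge c$;*

*(ii) $\dot Q\le0$ whenever $\kappa=0$;*

*(iii) $\dot F\le-cF+CV$.*

*If these hypotheses hold up to $t_0=O(\sqrt d)$, then they hold for all times, and $F(t)\le Ce^{-c(t-t_0)}$ for $t\ge t_0$.*

*Proof.* Each log-ratio $X=\log(p_k/p_l)$ satisfies $|\dot X+mX|\le C$, which gives (i). When $\kappa=0$, we have $\dot Q=-2\langle u,Pu\rangle+O(d^{-1/2}|u|^3)$, which gives (ii).

By Hoeffding's lemma, $\mathrm{KL}(p\|w)$ is at most one eighth of the squared oscillation of $\log(p_k/w_k)$. With (i), this gives

$$
\mathrm{KL}(p\|w)\le C\operatorname{Var}_p\Big(\log\frac pw\Big)\le C\big(\operatorname{Var}_p(g)+|u|^2\big).
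$$

So $F\le C(\operatorname{Var}_p(g)+|Pu|^2)$, and (iii) follows from (D.1).

After $t_0$, $Q$ does not increase and $F$ decays exponentially. Since $|\dot\theta|\le C\sqrt{F/d}$, the parameters move by only $O(d^{-1/2})$. By Lemma 3 they stay in $\mathcal T$. ∎

### D.2 Proof of Theorem 3(a)

This is the classical argument of Tikhonov for slow–fast systems. Let $\Phi_\tau$ be (4.2) with coefficients frozen at $V(\tau)$ and $(\theta^*(\bar s(\tau)),\bar s(\tau))$. Let $Z_\tau$ be its local minimum. By Proposition 1(a) and compactness, the frozen flows converge exponentially to $Z_\tau$ from a ball around it, with a radius and constants that do not depend on $\tau$. Fix a time $T$ over which they at least halve the distance to $Z_\tau$.

While $(p,u)$ is near $Z_{t/\sqrt d}$, Lemma 3 applies. On each window of length $T$, the true vector field then differs from the frozen one by $o(1)$, and $Z_{t/\sqrt d}$ moves by $o(1)$. Both errors are uniform over the windows. The distances $x_i$ at times $iT$ thus satisfy $x_0=0$ and $x_{i+1}\le x_i/2+o(1)$. Within a window the distance is at most $Cx_i+o(1)$. This proves uniform convergence, and Lemma 4 gives the remaining claims. ∎

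### D.3 Proof of Theorem 3(b)

By continuity, $V(\tau^*)=V_c(\tau^*)$. We mark quantities frozen at $\tau^*$ by a superscript $\circ$. Put $\Phi_0=\Phi^\circ(Z^\circ)$ and

$$
\mathcal D(p,u)=|Pu-V^\circ b^\circ|^2+\operatorname{Var}_p(g^\circ).
$$

The zeros of $\mathcal D$ are the critical points of $\Phi^\circ$. We work on the window $|t/\sqrt d-\tau^*|\le\delta$, with $\delta$ small and then $d$ large.

**The coefficients are nearly frozen.** The tracking argument of part (a) applies up to the start of the window. Inside $\mathcal T$, (D.1) gives $\dot F\le-c|Pu|^2+C$, without any bound on $u$. On the window we therefore have

$$
F\le C\delta\sqrt d,\qquad\int|Pu|^2\,\mathrm dt\le C\delta\sqrt d,\qquad\int|\dot\theta|\,\mathrm dt\le C\delta. \tag{D.2}
$$

The last bound follows from the second by Cauchy–Schwarz. So the trajectory stays in $\mathcal T$, and $Vb$ and $w$ are within $\varepsilon(\delta)$ of their frozen values, where $\varepsilon(\delta)\to0$ as $\delta\to0$. By (4.1) and Young's inequality,

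$$
\frac{\mathrm d}{\mathrm dt}\Phi^\circ(p,u)\le-c\,\mathcal D(p,u)+C\varepsilon(\delta)^2. \tag{D.3}
$$

**Compactness.** For small $c_0$, the set $\{\mathcal D\le c_0\}$ is compact, with all weights bounded below. Indeed, on this set

$$
V^\circ a^\circ_k/2\le p_k|u_k|\le2V^\circ a^\circ_k.
$$

A mode with $p_k\ge1/K$ thus has bounded $g_k^\circ$, and the bound on the variance then bounds $F^\circ$. Since $F^\circ\ge\frac12\sum_kp_k|u_k|^2\ge c\sum_k1/p_k$, the claim follows. Consequently, $\mathcal D$ is bounded away from zero on every closed set that contains no critical point.

**Leaving a ball is irreversible.** Let $B$ be a small closed ball around $Z^\circ$ on which $|u_k|<1$ for all $k<K$. Let $B'$ be the open ball of half the radius. The only critical point of $\Phi^\circ$ in $B$ is $Z^\circ$. By Proposition 1(b) and compactness, there is $\alpha_0>0$ such that $\mathcal D$ is bounded away from zero on

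$$
\{\Phi^\circ\le\Phi_0+\alpha_0\}\setminus B'.
$$

The speed of $(p,u)$ is bounded in $B$. So by (D.3), any passage from $\partial B'$ to $\partial B$ within this set lowers $\Phi^\circ$ by at least $2\alpha$, for some $\alpha\in(0,\alpha_0]$ independent of small $\delta$.

The sets $\{\Phi^\circ=\Phi_0+\alpha\}$ and $\{\Phi^\circ\le\Phi_0-\alpha\}$ contain no critical point. Fix $\delta<\delta_0$ so small that the right side of (D.3) is at most $-c$ on both. Decrease $\delta$ if necessary so that the window starts in $B'$ with $\Phi^\circ<\Phi_0+\alpha$. Then $\Phi^\circ\le\Phi_0+\alpha$ throughout the window. Once the trajectory leaves $B$, we have $\Phi^\circ\le\Phi_0-\alpha$, and $\frac{\mathrm d}{\mathrm dt}\Phi^\circ\le-c$ for the rest of the window.

**The trajectory leaves the ball.** Fix $\tau^*<\tau_1<\tau\le\tau^*+\delta$. Since $V(\tau_1)>V_c(\tau_1)$, the function $\Phi_{\tau_1}$ has no critical point of the form (4.4), and hence none in $B$. Suppose that the trajectory stays in $B$ until time $\tau_1\sqrt d+T$, for a fixed $T$. By Lemma 3, on the last $T$ units of time its coefficients are within $o(1)$ of those frozen at $\tau_1$. So $\Phi_{\tau_1}$ decreases there at a rate bounded below independently of $T$. For large $T$ this contradicts the boundedness of $\Phi_{\tau_1}$ on $B$.

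**A weight becomes exponentially small.** The last two steps give $\Phi^\circ\le-c\sqrt d$ at time $\tau\sqrt d$. Since $\Phi^\circ\ge-C|u|$, some mode has $|u_k|\ge c\sqrt d$ at this time. By (D.2),

$$
|\dot u|\le C(1+\sqrt F)\le Cd^{1/4}.
$$

Hence $|u_k|^2\ge cd$ on the preceding unit of time, while $F=O(\sqrt d)$. On that interval, $\frac{\mathrm d}{\mathrm dt}\log p_k\le-m(\log p_k+cd)$. Integrating gives $\log p_k(\tau\sqrt d)\le-(1-e^{-m})cd$. ∎

### D.4 Proof of Corollary 1

Theorem 1(b) with $j=K$ gives the lower bound, because $F\ge\mathrm{KL}(p\|w)$ is bounded away from zero when $p_K\to0$.

For the upper bound, apply Theorem 3(a) to a profile that satisfies $\bar s'=(1-\delta)V_c(\bar s)$ after an arbitrarily short initial ramp, and let $\delta\to0$.

Here $a_k=1/\sqrt8$, so $V_c$ depends only on the tempered weights. These become uniform as $\beta\to0$, and for all $\beta$ as $w^*$ becomes uniform. In both cases Proposition 2(a) gives $V_c\to\sqrt8/K$. Averaging $1/V_c$ over $\log\beta\in[-S,0]$ proves the last claim. ∎

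## Appendix E. The adaptive schedule

We prove Theorem 4. Shrink $\mathcal T$ so that $|E_k|^2/2\le\Gamma_k\le2|E_k|^2$ on it. Then

$$
\sum_k\frac{w_k^2}{p_k}e^{|u_k|^2/2}\le\mathrm{ESS}^{-1}\le\sum_k\frac{w_k^2}{p_k}e^{2|u_k|^2}. \tag{E.1}
$$

We argue up to the first time at which $s=S$ or the trajectory leaves $\mathcal T$.

By the left inequality in (E.1), $\mathrm{ESS}>\eta$ implies $Q\le Q_0$ for a constant $Q_0$. So $\kappa=0$ whenever $Q>Q_0$. Lemma 4(ii), applied with the bound $Q_0+1$, shows that $Q$ never exceeds $Q_0$. Hence all three conclusions of Lemma 4 hold.

By the right inequality in (E.1), there is a constant $f_0>0$ such that $F\le f_0$ implies $\mathrm{ESS}\ge(1+\eta)/2$, and hence $\kappa\ge c$. Thus $f_0\le F+C\kappa$ at all times. Lemma 4(iii) now gives

$$
\dot F\le-cf_0+C\sqrt d\,\kappa.
$$

Integrating, $0\le F(t)\le-cf_0t+C\sqrt d\,S$, so $t\le C\sqrt d$. By Lemma 3, the trajectory does not leave $\mathcal T$ in this time. The schedule therefore ends at some $t_0\le C\sqrt d$.

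Conversely, $|\dot\theta|\le Cd^{-1/2}$, and $\theta$ follows $\theta^*(s)$ to within $O(d^{-1/2})$. The curve $\theta^*$ is not constant, because $b\ne0$. Hence $t_0\ge c\sqrt d$. The last statement of Lemma 4 gives the claims for $t\ge t_0$. ∎
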